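# Skip Budgets for Weakly-Hard Control of Linear Plants

Claude

*Autonomous unpublished manuscript*

### What an Ellipsoidal Convergence Rate Abstraction Can Certify and What a Causal Controller Can Tolerate

**Abstract.** A convergence rate abstraction summarizes a control loop by one rate for executed steps and one for skipped steps. We ask how much skipping it can permit when the controller is chosen as well as possible. The plant is linear, controllable and not asymptotically stable, its system matrix is invertible, its state is measured, and a skip sets the input to zero. We determine all rate pairs achievable with an ellipsoidal norm. They certify a skip ratio $r$ exactly when $r<1/D$, where $D$ is an explicit plant invariant. For a single input, $D$ is the Kaplan–Yorke dimension of the open loop. Holding the input during skips replaces $D$ by $D+1$. Arbitrary causal controllers and arbitrary linear scalar abstractions improve the rates by at most a factor $\sqrt2$, which is sharp. We also find the limit of stabilizability itself. If all unstable eigenvalues exceed $\sqrt2$ in modulus, the threshold for long windows and arbitrary causal controllers is $1/\nu$. For a single input, $\nu$ is the number of unstable eigenvalues.

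## 1 Motivation

Weakly-hard scheduling saves resources by skipping some executions of a controller. Gaukler, Rheinfels, Ulbrich and Roppenecker [GRUR19] track the consequences with a scalar damage counter. The counter is multiplied by $\rho_0$ after an execution and by $\rho_1$ after a skip. It proves stability at skip ratio $r$ if $\rho_0^{1-r}\rho_1^r<1$.

In that work the controller is given. A designer who wants to skip more could try a faster controller, which lowers $\rho_0$. However, both rates are measured in the same norm, and a norm that suits a fast controller may make $\rho_1$ very large. We determine the best compromise and compare it with what the plant can really tolerate.

### 1.1 Problem Illustration

Take $A=\operatorname{diag}(3,2,\tfrac12,\tfrac19)$ and $B=[1\;1\;1\;1]^\top$. For this plant our results give three exact answers, each valid for every window length.

| Requirement | Attainable if and only if |
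|---|---|
| Ellipsoidal certificate, input held during skips | $r<2/9$ |
| Ellipsoidal certificate, input zero during skips | $r<2/7$ |
| Stability under some causal controller, input zero during skips | $r<1/2$ |

The reciprocal $7/2$ of the second bound is the Kaplan–Yorke dimension of $A$. It is the fractional dimension at which volumes stop growing: $3\cdot2\cdot\frac12\cdot(\frac19)^{1/2}=1$. The reciprocal of the third bound is the number of unstable eigenvalues.

### 1.2 Solution Statement

All main results use Assumption 3.1 below. Theorem 4.2 describes the achievable ellipsoidal rates by finitely many volume inequalities. These yield the certifiable skip ratio (Theorem 6.1), a sharp bound on the benefit of other abstractions (Theorem 6.2), and the cost of holding the input (Theorem 7.1).

Section 8 drops the certificate altogether. For sufficiently unstable plants, we construct skip sequences that respect a hard window constraint and defeat any causal controller (Theorems 8.1 and 8.4).

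## 2 Notation

- $|x|$ is the Euclidean norm. For $P\succeq0$ we write $|x|_P:=\sqrt{x^\top Px}$. For $P\succ0$, the induced matrix norm is $\|\cdot\|_P$.
- The eigenvalues of $A$ are ordered as $|\lambda_1|\ge\dots\ge|\lambda_n|$, and $\ell_i:=\ln|\lambda_i|$. An eigenvalue is *unstable* if its modulus is at least $1$.
- $U$ ranges over the nonzero subspaces of $\mathbb R^n$ with $A^\top U\subseteq U$. We set
$$d_U:=\dim U,\qquad b_U:=\dim B^\top U,\qquad \delta_U:=\left|\det A^\top|_U\right|.$$
Only finitely many such triples occur. Controllability means that $b_U\ge1$ for all $U$.
- Let the columns of $Z$ be an orthonormal basis of $U$. Then $\xi:=Z^\top x$ obeys the *subplant* $(Z^\top AZ,\,Z^\top B)$, which has dimension $d_U$, input rank $b_U$ and absolute determinant $\delta_U$. Its own invariant subspaces correspond to those contained in $U$ and have the same triples.

## 3 Problem Statement for Controller Design under Weak Execution

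### 3.1 Problem Setting

**Given** is the plant
$$x_{k+1}=Ax_k+(1-\sigma_k)Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^p,$$
where $\sigma_k=0$ marks an execution and $\sigma_k=1$ a skip.

**Assumption 3.1 (Plant).** $(A,B)$ is controllable, $A$ is invertible, and $|\lambda_1|\ge1$.

A *causal controller* chooses $u_k$ as any function of $x_0,\sigma_0,\dots,\sigma_{k-1}$. This includes nonlinear and time-varying state feedback with unlimited memory. Knowing $\sigma_k$ would add nothing, since $u_k$ only matters when $\sigma_k=0$.

A sequence is *$(m,K)$-weak* if every window of $K$ steps contains at most $K-m$ skips. The *skip ratio* of this constraint is $(K-m)/K$.

**Definition 3.2 (Abstraction).** A controller has an *abstraction* with rates $0<\rho_0\le\rho_1$ if there is a constant $\alpha$ such that
$$|x_k|\le\alpha|x_0|\prod_{i<k}\rho_{\sigma_i}\tag{1}$$
for all $x_0$, all $k$ and all binary sequences $\sigma$. The abstraction *certifies* $r$ if $\rho_0^{1-r}\rho_1^r<1$.

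A certified ratio $r$ gives exponential stability under every $(m,K)$ with skip ratio at most $r$ [GRUR19, Section 7]. Indeed, $k$ steps then contain at most $rk+K$ skips. The restriction $\rho_0\le\rho_1$ loses nothing, because permanent skipping forces $\rho_1\ge1$.

**Definition 3.3 (Ellipsoidal Rates).** A pair $0<\rho_0\le\rho_1$ is *ellipsoidal* if there are a gain $F$ and a matrix $P\succ0$ with
$$\|A+BF\|_P<\rho_0,\qquad\|A\|_P<\rho_1.$$

This is the quadratic construction of [GRUR19, Section 6.2], with the feedback $u_k=Fx_k$ left free. It implies (1) and extends to additive disturbances as shown there.

### 3.2 Goal

We want to compute
$$\tilde\rho^*(r):=\inf\{\rho_0^{1-r}\rho_1^r \mid (\rho_0,\rho_1)\text{ is ellipsoidal}\}$$
and find where it falls below $1$. We then ask what changes if the ellipsoid, or the whole abstraction, is given up.

## 4 Formal Characterization of the Ellipsoidal Rates

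Our tool is the homogeneous part of the modified Riccati map [SSF+04]. For $q\in(0,1]$ and $P\succeq0$, define $g_q(P)$ by
$$x^\top g_q(P)x:=q|Ax|_P^2+(1-q)\min_u|Ax+Bu|_P^2.\tag{2}$$
For $P\succ0$, let $\Pi$ be the orthogonal projector onto $\operatorname{im}(P^{1/2}B)$. Then
$$g_q(P)=A^\top P^{1/2}\big(q\Pi+(I-\Pi)\big)P^{1/2}A.\tag{3}$$
Thus $g_q$ is continuous on positive definite matrices, and
$$\det g_q(P)=q^{\operatorname{rank}B}(\det A)^2\det P.\tag{4}$$

**Lemma 4.1 (From Volumes to an Ellipsoid).** Let $(A,B)$ be any pair with invertible $A$, and let $c>0$. If $\delta_U^2q^{b_U}<c^{d_U}$ for all $U$, then $g_q(P)\prec cP$ for some $P\succ0$.

*Proof.* For $0<\varepsilon<1/n$, the map
$$P\mapsto(1-n\varepsilon)\frac{g_q(P)}{\operatorname{tr}g_q(P)}+\varepsilon I$$
sends the compact convex set $\{P\succeq\varepsilon I,\ \operatorname{tr}P=1\}$ continuously into itself. Brouwer's theorem gives $P_\varepsilon$ in this set and $c_\varepsilon>0$ with $g_q(P_\varepsilon)=c_\varepsilon(P_\varepsilon-\varepsilon I)$. If $c_\varepsilon\le c$ for some $\varepsilon$, we are done.

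Otherwise, let $P\ne0$ be a limit point of $P_\varepsilon$ as $\varepsilon\to0$. Passing to the limit for each fixed $x$ and $u$ gives
$$q|Ax|_P^2+(1-q)|Ax+Bu|_P^2\ge c|x|_P^2\qquad\forall x,u.\tag{5}$$
The choice $u=0$ shows $A^{-1}\ker P\subseteq\ker P$. Hence $\ker P$ is $A$-invariant, and $U:=\operatorname{im}P$ is $A^\top$-invariant.

Write $P=Z\bar PZ^\top$ with $\bar P\succ0$. For the subplant on $U$, (5) reads $g_q(\bar P)\succeq c\bar P$. Then (4) gives $\delta_U^2q^{b_U}\ge c^{d_U}$, a contradiction. ∎

**Theorem 4.2 (Achievable Ellipsoidal Rates).** A pair $0<\rho_0\le\rho_1$ is ellipsoidal if and only if
$$\delta_U<\rho_0^{\,d_U-b_U}\rho_1^{\,b_U}\qquad\text{for all }U.\tag{6}$$

*Proof.* **Necessity.** Use the inner product given by $P^{-1}$. In it, $A^\top$ has norm below $\rho_1$ and $(A+BF)^\top$ has norm below $\rho_0$.

Choose an orthonormal basis of $U$ whose first $d_U-b_U$ vectors lie in $\ker B^\top$. On these vectors $A^\top$ agrees with $(A+BF)^\top$, so their images are shorter than $\rho_0$. The other $b_U$ images are shorter than $\rho_1$. Hadamard's inequality gives (6).

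**Sufficiency.** With $q=(\rho_0/\rho_1)^2$ and $c=\rho_0^2$, condition (6) is the hypothesis of Lemma 4.1. Take the resulting $P$, and let $u=Fx$ be a linear minimizer of $|Ax+Bu|_P$. By (2),
$$(A+BF)^\top P(A+BF)\preceq g_q(P)\prec\rho_0^2P,\qquad qA^\top PA\preceq g_q(P)\prec q\rho_1^2P.\qquad∎$$

**Remark 4.3 (Richer Controllers).** Nonlinear static feedback cannot improve on these rates in an ellipsoidal norm, because the best input is linear in $x$. A linear dynamic controller with an ellipsoid on the joint state does not help either. The necessity proof applies unchanged to $U\times\{0\}$, however the controller state is updated in the two modes.

## 5 Related Work and Contribution

The test $\rho_0^{1-r}\rho_1^r<1$ with a common Lyapunov-like function goes back at least to [HBH99]. It is used for packet losses in [ZBP01, CIH17], and [GRUR19] turns it into an interface between control and scheduling. Where these works design a gain, they do so through matrix inequalities. Automaton-based methods [PEDJ16, VPM+22] analyze a given loop under a given constraint much more accurately.

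For random losses, the mean-square limit of a single-input plant is governed by the product of its unstable eigenvalues [Eli05, SSF+07]. These are the closest earlier results. After rescaling, they contain the single-input case of Lemma 4.1, which serves only as a tool here. Zeroing and holding are compared in that stochastic setting in [Sch09].

Deterministic losses are less harmful if the input may depend on future losses [JKH18], or if a predictor keeps driving the actuator [FT17]. Neither is possible when the control task is skipped without warning. In continuous time, Chitour and Sigalotti [CS10] showed that too little guaranteed actuation limits the decay rate attainable by linear feedback.

We borrow several proof ideas. The perturbation in Lemma 4.1 is standard in nonlinear Perron–Frobenius theory, and its subspace condition resembles the Brascamp–Lieb criterion [BCCT08]. The bound in Theorem 6.2 is a controlled version of the ellipsoid bound for two matrices [BNT05]. Section 8 combines strategies in the manner of Blackwell's approachability theorem [Bla56].

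To our knowledge, the following are new:

- the exact certifiable skip ratio and its link to the dimension formula of Kaplan and Yorke [KY79];
- the rule $D\mapsto D+1$ for held inputs;
- the $(m,K)$ thresholds for arbitrary causal controllers in Section 8.

The last item needs more than a mean-square argument, because independent random skips eventually violate every nontrivial window constraint.

## 6 Application to $(m,K)$-Weak Execution

Define the *skip dimension* of the plant as
$$D:=\inf_{\tau>0}M(\tau),\qquad M(\tau):=\max_U\frac{d_U+\tau\ln\delta_U}{b_U}.$$
Some $U$ has $\delta_U\ge1$, so $M(\tau)\ge1$ and $D\ge1$.

*Derivation of the Certifiable Skip Ratio.* Fix $r\in(0,1]$. Write $\rho_0=\tilde\rho\kappa^{-r}$ and $\rho_1=\tilde\rho\kappa^{1-r}$ with $\kappa\ge1$, so that $\tilde\rho=\rho_0^{1-r}\rho_1^r$. Then (6) gives
$$\tilde\rho^*(r)=\inf_{\kappa\ge1}\ \max_U\ \delta_U^{1/d_U}\,\kappa^{\,r-b_U/d_U}.\tag{7}$$
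By continuity in $\kappa$, this is below $1$ exactly when some $\kappa>1$ satisfies
$$\ln\delta_U+(rd_U-b_U)\ln\kappa<0\qquad\text{for all }U.$$
With $\tau:=1/(r\ln\kappa)$, the condition becomes $M(\tau)<1/r$. Hence $\tilde\rho^*(r)<1$ if and only if $D<1/r$.

Now let $p=1$, so that every $b_U$ equals $1$. The best $U$ is the spectral subspace of the eigenvalues with $1+\tau\ell_i>0$. Therefore
$$M(\tau)=\sum_i\max(0,1+\tau\ell_i).$$
Let $j$ be the largest index with $\ell_1+\dots+\ell_j\ge0$. If $j=n$, then $M(\tau)\ge n$, and $M(\tau)\to n$ as $\tau\to0$. If $j<n$, put $t:=(\ell_1+\dots+\ell_j)/|\ell_{j+1}|\in[0,1)$. Then
$$M(\tau)\ge\sum_{i\le j}(1+\tau\ell_i)+t(1+\tau\ell_{j+1})=j+t,$$
with equality at $\tau=1/|\ell_{j+1}|$. ∎

**Theorem 6.1 (Certifiable Skip Ratio).** Under Assumption 3.1, the optimal ellipsoidal rate is given by (7). Some ellipsoidal pair certifies $r\in(0,1]$ if and only if $r<1/D$. For a single input, $D$ is the Kaplan–Yorke dimension
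$$D=j+\frac{\ell_1+\dots+\ell_j}{|\ell_{j+1}|},\qquad j:=\max\{i\mid\ell_1+\dots+\ell_i\ge0\},$$
with $D=n$ if $j=n$.

For a sampled single-input plant $A=e^{A_ch}$, all $\ell_i$ are proportional to $h$. As long as controllability is retained, the sampling period therefore has no effect on the certifiable ratio. The linearized undamped inverted pendulum, for example, always has $D=2$.

The theorem also limits the adaptive scheduler of [GRUR19, Section 9], which enforces exponential decay of $\prod_{i<k}\rho_{\sigma_i}$. With ellipsoidal rates, its long-run skip frequency stays below $1/D$.

**Naive Expectation: Ellipsoids Suffice.** Since the controller can be adapted to the ellipsoid, one might expect other abstractions to offer no advantage. This fails already in dimension two.

*Counterexample.* For $t\ge2$ and $a>0$, let
$$A=\begin{bmatrix}0&1\\-1&t\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad A_0:=A+BF=\begin{bmatrix}0&1\\0&a\end{bmatrix}.$$
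Taking $U=\mathbb R^2$ in (6) shows that every ellipsoidal pair has $\rho_0\rho_1>1$.

Since $A_0$ has rank one, $A_0A^iA_0=f_iA_0$, where
$$f_{-1}=1,\qquad f_0=a,\qquad f_{i+1}=tf_i-f_{i-1}.$$
Thus (1) holds whenever $\rho_1>|\lambda_1|$ and $|f_i|\le\rho_0\rho_1^i$ for all $i\ge0$. We use two parameter choices.

**(i)** Let $a=1/(2t)$. Then $f_1=-\frac12$ and $f_2=-\frac12(t+1/t)$. By induction, $1\le f_{i+1}/f_i\le t$ for $i\ge2$. The rates $\rho_0=1/(2t)$ and $\rho_1=t+1/t$ are therefore valid. Their product tends to $\frac12$ as $t\to\infty$.

**(ii)** Let $t=2$ and $a=\frac14$. Then $f_i=(1-3i)/4$, and $|1-3i|\le5^{i/2}$. The rates $(\frac14,\sqrt5)$ are valid. ∎

Case (i) is asymptotically the worst possible.

**Theorem 6.2 (Pessimism of Ellipsoids).** Under Assumption 3.1, suppose that some causal controller has an abstraction with rates $(\rho_0,\rho_1)$. Then $(\sqrt2\rho_0,\sqrt2\rho_1)$ is ellipsoidal, and no smaller constant works for all plants. If this abstraction certifies $r\le1$ and $\ell_1>0$, then
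$$r<\frac1D+\frac{\ln2}{2\ell_1}.\tag{8}$$

*Proof.* Fix $U$ and start at $x_0=Z\xi_0$. Skip independently with probability $q:=(\rho_0/\rho_1)^2$, and let $g_q$ refer to the subplant. By causality and (2),
$$\mathbb E|\xi_{k+1}|_P^2\ge\mathbb E\,\xi_k^\top g_q(P)\xi_k\qquad\text{for every }P\succ0.$$
Iterating this inequality and using (1) gives
$$\xi_0^\top g_q^k(I)\xi_0\le\mathbb E|x_k|^2\le\alpha^2\big((1-q)\rho_0^2+q\rho_1^2\big)^k|\xi_0|^2.$$
Take determinants using (4), take $k$-th roots, and let $k\to\infty$. The result is
$$\delta_U^2q^{b_U}\le\big((2-q)\rho_0^2\big)^{d_U}<(2\rho_0^2)^{d_U}.$$
This is (6) for the enlarged pair. Case (i) above proves sharpness.

For (8), we may assume $r>1/D$. By its definition, $\ln\tilde\rho^*$ is an infimum of affine functions of $r$ and hence concave. It is nonnegative at $1/D$ and at least $\ell_1$ at $1$. Therefore
$$\ell_1(r-1/D)\le\ln\tilde\rho^*(r)<\ln\sqrt2.\qquad∎$$

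For an exponentially unstable single-input plant sampled with period $h$, the last term of (8) is $O(1/h)$. Under slow sampling, the Kaplan–Yorke bound thus becomes exact for all abstractions (1).

## 7 Application to Other Types of Weak Execution

Many actuators keep their last value during a skip. If that value is appended to the state and its increment is taken as the input, we obtain the setting of Section 3 with
$$\hat A=\begin{bmatrix}A&B\\0&I\end{bmatrix},\qquad\hat B=\begin{bmatrix}B\\I\end{bmatrix}.$$

**Theorem 7.1 (Holding Costs One Dimension).** If $(A,B)$ satisfies Assumption 3.1, then so does $(\hat A,\hat B)$, and its skip dimension is $D+1$. With held inputs, the ratios that an ellipsoid can certify are therefore exactly those below $1/(D+1)$.

*Proof.* We have $\hat A^\top(z,\eta)=(A^\top z,\,B^\top z+\eta)$, and the second component equals $\hat B^\top(z,\eta)$. Let $\hat U\neq\{0\}$ be invariant, with triple $(\hat d,\hat b,\hat\delta)$. Since $\hat A^\top\hat U=\hat U$, the space $Y:=\hat B^\top\hat U$ is the projection of $\hat U$ onto the second component.

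Let $U$ be the projection onto the first component, with triple $(d,b,\delta)$. If $U=\{0\}$, read this triple as $(0,0,1)$. Put $e:=\dim\big(\hat U\cap(\{0\}\times\mathbb R^p)\big)$. Because $\hat A^\top$ is the identity on $\{0\}\times\mathbb R^p$,
$$\hat d=d+e,\qquad\hat\delta=\delta,\qquad e\le\dim Y=\hat b.$$
For $(z,\eta)\in\hat U$, both $\eta$ and $B^\top z+\eta$ lie in $Y$, so $b\le\hat b$. At least one of $b$ and $e$ is positive, which gives $\hat b\ge1$ and hence controllability. The other parts of Assumption 3.1 are immediate. Moreover,
$$\hat d+\tau\ln\hat\delta\le M(\tau)\,b+e\le(M(\tau)+1)\,\hat b.$$
If $U$ attains $M(\tau)$, equality holds for the invariant subspace $\hat U=U\times B^\top U$. Thus $\hat M(\tau)=M(\tau)+1$ for all $\tau$. ∎

## 8 Application to Stabilizability without a Certificate

We return to zero inputs during skips and now require only stability. Let $U_+$ be the spectral subspace of $A^\top$ for the unstable eigenvalues, and define
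$$\nu:=\max_{U\subseteq U_+}\frac{d_U}{b_U}.$$
For a single input, $\nu$ is the number of unstable eigenvalues. The definition of $D$ shows that $\nu\le D$, with equality if all eigenvalues are unstable.

**Theorem 8.1 (Tolerable Skip Ratio).** Let Assumption 3.1 hold.

**(a)** For each $r\in(0,1/\nu)$, there is one linear state feedback that is exponentially stabilizing under every $(m,K)$ with skip ratio at most $r$.

**(b)** Suppose that every unstable eigenvalue has modulus greater than $\sqrt2$. For each $r\in(1/\nu,1]$, there is a $K_0$, depending only on the plant and $r$, with the following property. If $K\ge K_0$ and $(K-m)/K\ge r$, then every causal controller has an unbounded trajectory under some $(m,K)$-weak sequence.

*Proof of (a).* For the subplant on $U_+$, every exponent $r-b_U/d_U$ in (7) is negative, so $\tilde\rho^*(r)=0$. Choose a feedback of this subplant's state that certifies $r$. Its state and the input then decay exponentially. The remaining spectral coordinates form a stable system driven by that input. ∎

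For (b), we replace the plant by a subplant that attains $\nu$. For fixed $x_0$, a causal controller of the plant is also one of the subplant, so it suffices to destabilize the latter. With $\theta:=1/\nu<1$, we now have
$$\operatorname{rank}B=\theta n,\qquad b_U\ge\theta d_U\quad\text{for all }U.\tag{9}$$
Fix $R$ with $\sqrt2<R<|\lambda_n|$, and put $\gamma:=R/\sqrt2>1$.

We build two kinds of skip strategies. The first obtains a prescribed gain $\kappa$ per skip, but does not control the number of skips. The second controls the number of skips, but only keeps the state away from zero.

**Lemma 8.2 (Growth per Skip).** There are a function $\chi:[1,\infty)\to[1,\infty)$ and an integer $N\ge0$, with $\chi(\kappa)\le\kappa^N$ for large $\kappa$, such that the following holds. For every $\kappa\ge1$, horizon $T$, initial state and causal controller, some sequence of length $T$ gives
$$|x_T|\ge\frac{\gamma^T\kappa^{\,s-\theta T}}{\chi(\kappa)}\,|x_0|,\tag{10}$$
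where $s$ is its number of skips.

*Proof.* **An expanding ellipsoid.** Put $q:=\kappa^{-2}$. Let the columns of $C$ span $\ker B^\top$, and let $g_q'$ be the map (2) for the pair $(A^{-\top},C)$. The spaces $\operatorname{im}(P^{1/2}B)$ and $\operatorname{im}(P^{-1/2}C)$ are orthogonal complements. Hence (3) gives
$$g_q'(P^{-1})=q\,g_q(P)^{-1}.\tag{11}$$

For the new pair, the subspaces in Lemma 4.1 are the nonzero $A$-invariant subspaces $W$. Let $w:=\dim W$. The space $W^\perp$ is $A^\top$-invariant, possibly zero, so (9) yields
$$\theta n-\dim(W\cap\operatorname{im}B)=\dim B^\top W^\perp\ge\theta(n-w).$$
It follows that
$$\dim C^\top W=w-\dim(W\cap\operatorname{im}B)\ge(1-\theta)w.$$
Also $|\det A^{-1}|_W|<R^{-w}$. Lemma 4.1 therefore applies to the new pair with $c=R^{-2}q^{1-\theta}$. Inverting its conclusion by (11), we obtain $P\succ0$ with
$$g_q(P)\succeq R^2q^\theta P.\tag{12}$$

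**The strategy.** Let $u_k$ be the input that the controller is about to apply. By (12),
$$q|Ax_k|_P^2+(1-q)|Ax_k+Bu_k|_P^2\ge R^2q^\theta|x_k|_P^2.$$
One of the two terms is at least half of the right-hand side. Skip if the first one is, and execute otherwise. In both cases,
$$|x_{k+1}|_P\ge\gamma\kappa^{\sigma_k-\theta}|x_k|_P.$$

**The constant.** Multiplying over $k$ proves (10) with
$$\chi(\kappa):=1+\inf\{t\ge1\mid\text{some }P\text{ with }I\preceq P\preceq t^2I\text{ satisfies (12)}\}.$$
Since $\theta$ is rational, the Tarski–Seidenberg theorem shows that $\chi$ is semialgebraic. A real semialgebraic function on a half-line is bounded by a power of its argument for large arguments [BCR98, Section 2.6]. ∎

**Lemma 8.3 (Survival on a Budget).** For each $T$, there is $\eta_T\in(0,1]$ with the following property. For every initial state and causal controller, some sequence of length $T$ with at most $\theta T+N$ skips gives $|x_T|\ge\eta_T|x_0|$.

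*Proof.* Call the sequences with at most $\theta T+N$ skips *cheap*. Fix $x_0\ne0$. Over $T$ steps, a controller is a finite list of inputs, one for each history.

Suppose that such a list gives $x_T=0$ for all cheap sequences. Then the sequence in Lemma 8.2 is never cheap, so $s-\theta T-N$ is at least a positive number independent of $\kappa$. As $\kappa\to\infty$, the right-hand side of (10) tends to infinity. This is impossible, because the list produces at most $2^T$ final states.

The sum of $|x_T|^2$ over the cheap sequences is a positive semidefinite quadratic form in $x_0$ and the list of inputs. Its minimum over the list is attained and is a quadratic form in $x_0$. We have just shown that this form is positive definite. The largest summand is at least $2^{-T}$ times the sum, which proves the claim. ∎

*Proof of Theorem 8.1(b).* **Constants.** Fix $\theta<r_1<r_2<r$ and put $\varepsilon:=\frac13\ln\gamma$. Make the following choices in order.

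1. Choose $T_0$ with $\theta T_0+N\le r_1T_0$, and put $L:=-T_0^{-1}\ln\eta_{T_0}$.
2. Choose an integer $J\ge1$ with $\varepsilon\big(1-J(r_2-r_1)\big)\le-L$.
3. Choose a multiple $T$ of $T_0$ with $\ln\chi(\exp(\varepsilon j))\le\varepsilon T$ for $j=0,\dots,J-1$.

**Strategy.** Start at any $x_0\ne0$ and divide time into blocks of length $T$. If block $i$ contains $s_i$ skips, define its excess and the resulting backlog by
$$e_i:=s_i/T-r_2\in[-1,1],\qquad Q_{i+1}:=\max(0,Q_i+e_i),\qquad Q_0:=0.$$
If $Q_i<J$, choose block $i$ by Lemma 8.2 with $\kappa=\exp(\varepsilon\lfloor Q_i\rfloor)$. If $Q_i\ge J$, fill it by applying Lemma 8.3 repeatedly with horizon $T_0$. In the latter case, $e_i\le-(r_2-r_1)$. Neither strategy lets the state reach zero.

**Window constraint.** The backlog rises by at most $1$ per block and falls whenever it is at least $J$. Hence $Q_i\le J+1$ for all $i$. Since $e_i\le Q_{i+1}-Q_i$, the excesses of any run of consecutive blocks sum to at most $J+1$.

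A window of length $K$ meets at most $K/T+2$ blocks, so it contains at most $r_2K+T(J+3)$ skips. This is at most $rK\le K-m$ as soon as
$$K\ge K_0:=\frac{T(J+3)}{r-r_2}.$$

**Growth.** Let $G_i:=T^{-1}\ln(|x_{(i+1)T}|/|x_{iT}|)$. If $Q_i<J$, then (10) and $s_i/T-\theta\ge e_i$ give
$$G_i\ge3\varepsilon+\varepsilon\lfloor Q_i\rfloor e_i-\varepsilon\ge\varepsilon(1+Q_ie_i).$$
If $Q_i\ge J$, the choice of $J$ gives the same bound:
$$G_i\ge-L\ge\varepsilon(1+Q_ie_i).$$
Finally, $Q_{i+1}^2\le Q_i^2+2Q_ie_i+1$. Summing over the first $k$ blocks yields $\sum_{i<k}Q_ie_i\ge-k/2$. Therefore
$$|x_{kT}|\ge\exp(\varepsilon kT/2)\,|x_0|\to\infty.\qquad∎$$

The threshold need not be the reciprocal of an integer. For $A=\operatorname{diag}(2,3,4)$ and a matrix $B\in\mathbb R^{3\times2}$ with pairwise independent rows, it equals $2/3$.

**On the Eigenvalue Condition.** The constant $\sqrt2$ in (b) cannot be replaced by any number below $4/3$. To see this, multiply $A$ and $A_0$ in case (ii) of the counterexample by $4/3$. The plant then has the double eigenvalue $4/3$, so $\nu=2$. Its rates have the product $4\sqrt5/9<1$. Some ratio above $1/2$ is therefore tolerated for all window lengths.

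For a single input, a different instability condition removes the need for long windows and also settles the boundary case.

**Theorem 8.4 (Every Window Length).** Let Assumption 3.1 hold with $p=1$. Write
$$\prod_{i=1}^{\nu}(1-z/\lambda_i)=1+c_1z+\dots+c_\nu z^\nu,$$
and suppose that $|c_1|+\dots+|c_\nu|\le1$. Then some causal controller achieves $x_k\to0$ for all initial states and all $(m,K)$-weak sequences if and only if $(K-m)/K<1/\nu$.

*Proof.* Sufficiency follows from Theorem 8.1(a). For necessity, write the subplant on $U_+$ in companion form, with state $(y_k,\dots,y_{k+\nu-1})$. A skip at time $k$ enforces
$$y_k+c_1y_{k+1}+\dots+c_\nu y_{k+\nu}=0.\tag{13}$$
Start with $y_0=1$. Skip at time $k$ exactly when $|y_{k+1}|,\dots,|y_{k+\nu-1}|$ are all below $1$.

We claim that the state always has an entry of modulus at least $1$. At an execution, such an entry is carried over to the next state. At a skip, the induction hypothesis gives $|y_k|\ge1$. Then (13) and the coefficient bound force $|y_{k+\nu}|\ge1$, which proves the claim.

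This new entry also prevents skips at times $k+1,\dots,k+\nu-1$. A window of length $K$ thus contains at most $\lceil K/\nu\rceil$ skips. If $(K-m)/K\ge1/\nu$, the sequence is $(m,K)$-weak and the state does not converge to zero. ∎

For the plant of Section 1.1, the polynomial is $1-\frac56z+\frac16z^2$, so the theorem applies.

## 9 Conclusion

Under Assumption 3.1, the best controller allows an ellipsoidal abstraction to certify exactly the skip ratios below $1/D$, or below $1/(D+1)$ with held inputs. With zero inputs, long windows and unstable eigenvalues of modulus above $\sqrt2$, the actual threshold is $1/\nu$.

The comparison shows where the pessimism of the damage counter comes from. If all eigenvalues exceed $\sqrt2$ in modulus, the two thresholds agree, and a linear gain with one ellipsoid tolerates as large a ratio as any causal controller. Stable modes leave $\nu$ unchanged but can increase $D$, so the counter then rejects skips that the plant could tolerate.

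We have not determined the actual threshold for general plants with eigenvalue moduli in $[1,\sqrt2]$, nor for held inputs. The best constant in Theorem 8.1(b) lies between $4/3$ and $\sqrt2$.

## References

[BCCT08] J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.* 17, 2008.

[BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[Bla56] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[BNT05] V. Blondel, Y. Nesterov, J. Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra Appl.* 394, 2005.

[CIH17] A. Cetinkaya, H. Ishii, T. Hayakawa. Networked control under random and malicious packet losses. *IEEE Trans. Autom. Control* 62, 2017. arXiv:1606.05245.

[CS10] Y. Chitour, M. Sigalotti. On the stabilization of persistently excited linear systems. *SIAM J. Control Optim.* 48, 2010.

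[Eli05] N. Elia. Remote stabilization over fading channels. *Systems Control Lett.* 54, 2005.

[FT17] S. Feng, P. Tesi. Resilient control under denial-of-service: robust design. *Automatica* 79, 2017. arXiv:1603.02564.

[GRUR19] M. Gaukler, T. Rheinfels, P. Ulbrich, G. Roppenecker. Convergence rate abstractions for weakly-hard real-time control. arXiv:1912.09871, 2019.

[HBH99] A. Hassibi, S. Boyd, J. How. Control of asynchronous dynamical systems with rate constraints on events. *IEEE Conference on Decision and Control*, 1999.

[JKH18] R. Jungers, A. Kundu, W. Heemels. Observability and controllability analysis of linear systems subject to data losses. *IEEE Trans. Autom. Control* 63, 2018.

[KY79] J. Kaplan, J. Yorke. Chaotic behavior of multidimensional difference equations. *Lecture Notes in Mathematics* 730, 1979.

[PEDJ16] M. Philippe, R. Essick, G. Dullerud, R. Jungers. Stability of discrete-time switching systems with constrained switching sequences. *Automatica* 72, 2016. arXiv:1503.06984.

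[Sch09] L. Schenato. To zero or to hold control inputs with lossy links? *IEEE Trans. Autom. Control* 54, 2009.

[SSF+04] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. Jordan, S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Autom. Control* 49, 2004.

[SSF+07] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, S. Sastry. Foundations of control and estimation over lossy networks. *Proc. IEEE* 95, 2007.

[VPM+22] N. Vreman, P. Pazzaglia, V. Magron, J. Wang, M. Maggio. Stability of linear systems under extended weakly-hard constraints. *IEEE Control Syst. Lett.* 6, 2022. arXiv:2101.11312.

[ZBP01] W. Zhang, M. Branicky, S. Phillips. Stability of networked control systems. *IEEE Control Syst. Mag.* 21, 2001.
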